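# Latent dimension, label noise, and peaking in generative regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Hogg and Villar proposed a generative linear regression, which fits a rank-$k$ latent-variable model to the features under the constraint that the latent variables reproduce the labels. Without the constraint it is principal component regression (PCA-OLS), so one expects the latent dimension $k$ to act as a regularizer. We show that the constraint turns the risk curve of PCA-OLS upside down. We first prove a deterministic approximation: the generative estimator is PCA-OLS followed by one very long gradient step. For Gaussian data with noise variance $\sigma^2$, this gives a non-asymptotic reciprocity law with no spectral gap assumption. When an explicit bias-plus-variance quantity $\mathcal E$ and a ridge-type bias are small, PCA-OLS has excess risk $O(\mathcal E)$ and the generative regression has risk $\Omega(\sigma^4/\mathcal E)$. Under a regularity condition we find the asymptotic risk exactly. It has no peak where the number of features equals the number of samples. Under polynomial decay, however, it has a divergent peak at the very dimension that balances the bias and variance of PCA-OLS. At bounded signal-to-noise ratio, no choice of $k$ is consistent unless the covariance satisfies the tail condition for benign overfitting. Finally, one poisoned sample of bounded norm can make the risk arbitrarily large.

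## 1. Latent dimension and regularization in regression

Ordinary least squares (OLS) predicts badly when the number of features $p$ is close to the number of samples $n$. Huang, Hogg and Villar [1] showed that, for suitable data models, this "peaking" disappears if the features are first projected onto their leading empirical principal components. The risk of that method, PCA-OLS, is now well understood, both in finite samples [2, 3] and in the proportional limit [4].

The same paper introduced a second, *generative* method, in which $k$ latent variables explain the features and the labels together. Models that generate features from labels are common in astronomy [5, 6] and in chemometrics [7, 8]. The authors of [1] conjectured that their generative regression also avoids peaking and is at least partly protected against data poisoning. They supported this with experiments at one value of $k$, matched to a planted eigenvalue gap, and left the analysis open.

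In practice the right latent dimension is unknown, and when the spectrum decays smoothly there is no distinguished value. For PCA-OLS this matters little, since a spare component typically costs about $\sigma^2/n$. We therefore ask two questions. What does a spare latent dimension cost the generative regression (RQ1)? Can the latent dimension be tuned to make the method consistent (RQ2)?

We define the estimators in Section 2 and summarize our answers in Section 3. Section 4 states the risk theorems, Section 5 applies them to standard data models, and Section 6 treats poisoning. The proofs are in the appendices.

## 2. Generative regression: Problem setup and methods

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of
$$x\sim\mathcal N(0,\Sigma),\qquad y=x^\top\beta+\epsilon,$$
where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$. The methods below are rotation equivariant, so we take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. The training data are $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$. Writing $\|z\|_A^2=z^\top Az$, the risk is
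$$\mathcal R(\hat\beta)=\sigma^2+\|\hat\beta-\beta\|_\Sigma^2 .$$
This is conditional on $(X,Y)$, whereas [1] also averages over the training labels. We call $\mathcal R-\sigma^2$ the excess risk. For matrices, $\|\cdot\|$ is the operator norm and $A+t$ means $A+tI$.

Put $N=\min\{n,p\}$, $S=X^\top X/n$ and $s=X^\top Y/n$. Write the singular value decomposition as
$$X/\sqrt n=\sum_{i\le N}\sqrt{\ell_i}\,v_i\tilde u_i^\top .$$
Complete the $v_i$ to an orthonormal basis of $\mathbb R^n$, set $\ell_i=0$ for $i>N$, and let
$$\tilde y_i=v_i^\top Y/\sqrt n,\qquad \nu_i=\tilde y_i^2 .$$
The data are *generic* if $\ell_1>\dots>\ell_N>0$ and $\nu_1,\dots,\nu_N>0$. This holds almost surely. Throughout, $1\le k\le N$.

**PCA-OLS.** With $k-1$ components,
$$\hat\beta_{\mathrm{PCA},k-1}=\sum_{i<k}\ell_i^{-1/2}\tilde y_i\tilde u_i .$$

**Generative regression** [1, Section 2]. Fix a nonzero $P\in\mathbb R^k$ and solve
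$$(\hat Q,\hat Z)\in\operatorname*{argmin}_{Q\in\mathbb R^{k\times p},\ Z\in\mathbb R^{n\times k}}\|X-ZQ\|_F^2\quad\text{subject to}\quad ZP=Y. \tag{2.1}$$
A new point is encoded by least squares and its label is read off with $P$, which gives $\hat\beta_{\mathrm{gen},k}=\hat Q^\dagger P$. One latent dimension carries the label and $k-1$ are free, so we compare this estimator with $\hat\beta_{\mathrm{PCA},k-1}$.

Problem (2.1) can be solved explicitly. Regress the features on the label:
$$a=\frac{X^\top Y}{\|Y\|^2},\qquad X_\perp=X-Ya^\top,\qquad W=\frac1nX_\perp^\top X_\perp=S-sa^\top .$$
Let $(\mu_j,w_j)_{j\le N}$ be the eigenpairs of $W$ on the row space of $X$. For generic data, the standard facts on rank-one updates give $b_j:=w_j^\top a\neq0$ and
$$\ell_1>\mu_1>\ell_2>\dots>\ell_N>\mu_N\ge0 .$$
Let $\Phi_k=I-\sum_{j<k}w_jw_j^\top$.

**Proposition 1.** *For generic data, every minimizer of (2.1) gives*
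$$\hat\beta_{\mathrm{gen},k}=\frac{\Phi_ka}{\|\Phi_ka\|^2}=\sum_{j=k}^N\pi_j\,(S-\mu_j)^{-1}s,\qquad \pi_j=\frac{b_j^2}{\|\Phi_ka\|^2}, \tag{2.2}$$
*where the inverses are taken on the row space of $X$. For $k=n\le p$ this is min-norm OLS.*

The generative estimator is thus a convex combination of ridge regressions with the *non-positive* penalties $-\mu_j$.

## 3. Label noise, reciprocal risks, and attacks: Our contributions

Since $a^\top\hat\beta_{\mathrm{gen},k}=1$, the training residual of the generative regression is orthogonal to $Y$. The residual of the true $\beta$ is not, because $Y$ contains the noise. The estimator must make up the difference, and Theorem 2 shows that it does so in the directions that PCA-OLS discards. The less those directions say about the label, the further it has to move along them.

This answers RQ1. Theorem 3 bounds the generative risk from below by the reciprocal of an upper bound on the excess risk of PCA-OLS. Theorem 4 gives the exact asymptotic risk. In a gapped model, one spare dimension costs $\sigma^2n/p$. Under polynomial decay, the excess risk $k^{1-\tau}+\sigma^2k/n$ of PCA-OLS becomes $\sigma^4/(k^{1-\tau}+\sigma^2k/n)$. In these models the conjecture of [1] is right that nothing happens at $p=n$, but a different divergence appears.

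Theorem 5 answers RQ2. Even the best $k$, chosen in hindsight, is inconsistent unless the covariance has the heavy tail that unregularized interpolation needs [9, 10]. For this method, overparameterization is necessary for consistency. Proposition 8 shows that the method is not protected against a poisoning attack designed for it.

Proposition 1 is classical in substance. Low-rank approximation with a fixed column is treated by Golub, Hoffman and Stewart [11]. The first formula in (2.2) is a calibration by "net analyte signal" [7], as in hybrid linear analysis [8]. The second is the analogue of the filter factors that Fierro, Golub, Hansen and O'Leary derived for truncated total least squares [12], which is the closest antecedent of our deterministic argument. It is also classical that inverting a fitted calibration line can give infinite mean squared error [13]. That effect comes from rare events, whereas our lower bounds hold with high probability.

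Latent-variable *data* models are analyzed in [14, 15], but for other estimators. The theory of monotone spectral filters [3] does not cover (2.2), whose filter depends on the labels and exceeds one. We know of no earlier high-dimensional risk bounds for (2.1).

## 4. Generalization properties of generative regression

We begin with a statement about an arbitrary generic data set. Let $e=Y-X\hat\beta_{\mathrm{PCA},k-1}$ be the residual of PCA-OLS. Define
$$\hat\Delta=\hat\beta_{\mathrm{gen},k}-\hat\beta_{\mathrm{PCA},k-1},\qquad \Delta=\frac{\|e\|^2}{\|X^\top e\|^2}\,X^\top e,\qquad m_r=\sum_{i=k}^n\nu_i\ell_i^r\quad(r=0,1,2).$$
Thus $m_0=\|e\|^2/n$, $\|\Delta\|^2=m_0^2/m_1$ and $\|\Delta\|_S^2=m_0^2m_2/m_1^2$.

**Theorem 2.** *For generic data, let*
$$\vartheta=\sum_{i<k}\nu_i\min\Big\{\frac{\ell_k}{m_0(\ell_i-\ell_k)},\ \frac{\ell_i^2}{m_2}\Big\}. \tag{4.1}$$
*If $\vartheta\le1/10$, then*
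$$\|\hat\Delta-\Delta\|\le5\sqrt\vartheta\,\|\Delta\|,\qquad \|\hat\Delta-\Delta\|_S\le5\sqrt\vartheta\,\|\Delta\|_S .$$

The proof is in Appendix A. The vector $\Delta$ is a gradient step on the training loss. Its length is twice that of Polyak's step [16], computed as though the optimal loss were zero. When $e$ is mostly noise, the loss is large and the gradient is small, so the step is very long. The second entry of the minimum in (4.1) removes the need for a gap between $\ell_{k-1}$ and $\ell_k$.

For Gaussian data we use the population quantities
$$\rho=\frac1n\sum_{j\ge k}\lambda_j,\qquad \kappa=\lambda_k+\rho,\qquad \mathcal B=\sum_j\min\{\lambda_j,\kappa\}\beta_j^2,\qquad R_k=\frac{(\sum_{j\ge k}\lambda_j)^2}{\sum_{j\ge k}\lambda_j^2}.$$
Here $R_k$ is the effective rank of [9], with its index shifted by one. The ridge-type bias $\mathcal B$ is at most $\kappa\|\beta\|^2$, and it is small when the signal lies mainly in the leading components. Let
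$$\mathcal E_k=\sum_{j:\ \lambda_j\le2\lambda_k}\lambda_j\beta_j^2+\sigma^2\,\frac{k+R_k}{n}.$$

**Theorem 3.** *For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, with the following property. If $k+R_k\le cn$ and $\mathcal B\le c\sigma^2$, then with probability at least $1-\delta$,*
$$\mathcal R(\hat\beta_{\mathrm{PCA},k-1})-\sigma^2\le C\,\mathcal E_k\qquad\text{and}\qquad \mathcal R(\hat\beta_{\mathrm{gen},k})\ge\frac{\sigma^4}{C\,\mathcal E_k}.$$

The proof is in Appendix B. The first inequality is of a familiar type [2, 3] and is included for comparison. For polynomial or exponential decay $R_k=O(k)$, so $\mathcal E_k$ is the usual sum of truncation bias and variance.

**Exact asymptotic risk.** Now let $n\to\infty$, and allow $p,k,\Sigma,\beta,\sigma$ to depend on $n$. For $r=1,2$ and $\omega\in(0,1)$, define
$$M_r=\sum_{j\ge k}\lambda_j^r\Big(\lambda_j\beta_j^2+\frac{\sigma^2}n\Big),\qquad \Omega(\omega)=\sum_{j:\ |\lambda_j-\lambda_k|\le\omega\lambda_k}\lambda_j\beta_j^2+\frac{\sigma^2d_\omega}{n},$$
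where $d_\omega=\#\{j\le k:\lambda_j\le(1+\omega)\lambda_k\}$. We assume
$$\frac{\lambda_k^2\sigma^2k}{n}=O(M_2),\qquad \lim_{\omega\to0}\limsup_{n\to\infty}\frac{\lambda_k^2\,\Omega(\omega)}{M_2}=0. \tag{4.2}$$
The first condition says that the tail is not too short. The second says that components at the cutoff carry a negligible share of $M_2$. Both hold for power laws, and for long flat tails that carry no signal.

**Theorem 4.** *Suppose that $k/n\to0$, $\mathcal B/\sigma^2\to0$, and (4.2) holds. Then $\mathcal R(\hat\beta_{\mathrm{PCA},k-1})=(1+o_P(1))\,\sigma^2$, while*
$$\mathcal R(\hat\beta_{\mathrm{gen},k})=(1+o_P(1))\Big(\sigma^2+\sigma^4\frac{M_2}{M_1^2}\Big).$$

The proof is in Appendix C. There is no condition on $p/n$, and the right side may diverge.

**Tuning the latent dimension.** One could try to escape Theorems 3 and 4 by taking $k$ so small that $\mathcal B$ is large, or by taking $k$ proportional to $n$. The next bound covers all $k$ at once, for every covariance. Let
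$$V=\min\Big\{1,\ \min_{1\le j\le p}\Big(\frac{j-1}n+\frac n{R_j}\Big)\Big\}.$$

**Theorem 5.** *For all $\delta,\sigma_0\in(0,1)$ there is $c>0$ with the following property. If $n\ge2$ and $\sigma^2\ge\sigma_0^2\operatorname{Var}(y)$, then with probability at least $1-\delta$,*
$$\min_{1\le k\le N}\ \frac{\mathcal R(\hat\beta_{\mathrm{gen},k})-\sigma^2}{\sigma^2}\ \ge\ cV-\frac{\log n}{n}.$$

The proof is in Appendix D. Consistency therefore requires $V\to0$, whatever rule selects $k$. This is the tail condition under which min-norm OLS overfits benignly [9, 10]. It forces $p/n\to\infty$, because $R_j\le p$. It fails for every $p$ under the polynomial and exponential decays below, because there $R_j=O(j)$.

## 5. Comparison with PCA-OLS under standard data models

### 5.1. Polynomial decay

**Corollary 6.** *Fix $\alpha,\tau>1$ and $\sigma$, and let $\lambda_j=j^{-\alpha}$ and $\lambda_j\beta_j^2=j^{-\tau}$. If $k\to\infty$ and $k=o(N)$, then*
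$$\mathcal R(\hat\beta_{\mathrm{gen},k})=(1+o_P(1))\ \sigma^4\,\frac{\dfrac{k^{1-\tau}}{2\alpha+\tau-1}+\dfrac{\sigma^2k/n}{2\alpha-1}}{\Big(\dfrac{k^{1-\tau}}{\alpha+\tau-1}+\dfrac{\sigma^2k/n}{\alpha-1}\Big)^2}.$$

Here $\mathcal E_k$ has order $k^{1-\tau}+k/n$, so the lower bound in Theorem 3 is sharp up to constants. The generative risk rises like $k^{\tau-1}$ and then falls like $n/k$. Its peak is at $k\asymp n^{1/\tau}$ and has height $n^{1-1/\tau}$. At that same dimension, PCA-OLS balances bias and variance and has excess risk $O_P(n^{-(1-1/\tau)})$.

### 5.2. Exponential decay

Let $\lambda_j=e^{-j}$, $|\beta_j|\le1$ and $k=\lceil\log n\rceil\le p$, with $\sigma$ fixed. Then $R_k\le3$, and both $\mathcal B$ and $\mathcal E_k$ are $O(\log n/n)$. By Theorem 3, PCA-OLS has excess risk $O_P(\log n/n)$, while the generative risk is at least of order $n/\log n$.

### 5.3. Gapped covariance

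**Corollary 7.** *Let $\lambda_{d+1}=\dots=\lambda_p=1$ and $\lambda_d/(1+p/n)\to\infty$. Let $\beta$ be supported on the first $d$ coordinates, with $\|\beta\|_\Sigma^2=O(\sigma^2)$. If $d<k=o(N)$, then*
$$\mathcal R(\hat\beta_{\mathrm{gen},k})=(1+o_P(1))\,\sigma^2\Big(1+\frac np\Big).$$

The first spare dimension incurs the whole cost. The risk passes smoothly through $p=n$, and for $n\gg p$ it grows linearly with the number of samples. The experiments in [1] take $k=d$, one step before this regime begins.

## 6. Adversarial attacks on generative regression

As in [1], an attacker appends one pair $(x_0,y_0)$ to the training data. Appending a row cannot decrease a singular value. Hence, however large $x_0$ is, the poisoned $k$-component PCA-OLS estimator has squared norm at most $(\|Y\|^2+y_0^2)/(n\ell_k)$. The generative regression admits no such bound.

**Proposition 8.** *Let the data be generic and let $2\le k\le N$. The risk of the poisoned generative regression is unbounded over the pairs with $y_0=0$ and $\|x_0\|^2\le n\ell_{k-1}$.*

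The proof, in Appendix E, constructs $x_0$ explicitly. The attack also works when $p<n$. In the gapped model with $k\ge d+2$ and $p\ge n$, we have $n\ell_{k-1}\le(1+o_P(1))(\sqrt n+\sqrt p)^2$. The poisoned point then needs at most about twice the norm of a clean one.

## 7. Discussion

Restricting the rank of the fitted feature matrix does not by itself regularize a regression. The generative estimator is OLS on the rank-$k$ matrix $\hat Z\hat Q$, whose smallest nonzero singular value is at most $\|Y\|/\|\hat\beta_{\mathrm{gen},k}\|$. Forcing a noisy label into its column space can therefore destroy the conditioning that truncation was meant to provide. In this sense our results agree with the view in [1] that condition numbers govern both peaking and susceptibility to attack.

Our analysis has limits. The risk theorems assume Gaussian data and concern the global minimizer of (2.1). Theorem 4 holds in probability, for $k=o(n)$. The lower bounds do not apply when the label is an exact linear function of the features. It would be useful to know how far the constraint $ZP=Y$ must be relaxed to recover the behavior of PCA-OLS.

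## Appendix A. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The column space of a feasible $Z$ contains $Y$. For the best $Q$ we therefore have $ZQ=Ya^\top+\Pi'X_\perp$, where $\Pi'$ is a projector of rank at most $k-1$ with $\Pi'Y=0$. Every such projector arises from a feasible $Z$, and the objective equals $\|X_\perp-\Pi'X_\perp\|_F^2$.

Since $\mu_{k-1}>\mu_k$, the Eckart–Young theorem shows that every minimizer has
$$\hat Z\hat Q=Ya^\top+X_\perp(I-\Phi_k).$$
This matrix has rank $k$, because $\Phi_ka\ne0$. Hence
$$\hat Q^\dagger P=\hat Q^\dagger\hat Z^\dagger Y=(\hat Z\hat Q)^\dagger Y .$$
The equation $\hat Z\hat Qz=Y$ says that $a^\top z=1$ and $z=\Phi_kz$. Its minimum-norm solution is $\Phi_ka/\|\Phi_ka\|^2$. So far we have used only $\mu_{k-1}>\mu_k$ and $\Phi_ka\ne0$.

The eigenvalue equation $(S-\mu_j)w_j=b_js$ gives $b_jw_j=b_j^2(S-\mu_j)^{-1}s$, and the second formula follows. If $k=n\le p$, then $\hat Z\hat Q=X$. ∎

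In the rest of this appendix $\hat\beta=\hat\beta_{\mathrm{gen},k}$, and $s_i,\hat\beta_i,\hat\Delta_i$ are coordinates in the basis $\tilde u_i$. Thus $s_i^2=\nu_i\ell_i$. Sums over $i$ run up to $n$, and terms with $i>N$ that have a factor $\ell_i$ or $s_i$ are zero. We write $\Lambda=\|\Delta\|_S^2$ and $\theta=\sum_{i\ge k}s_i\hat\Delta_i$.

**Lemma 9.** *For $1\le h\le k$, let*
$$\vartheta_1=\frac1{m_0}\sum_{i<h}\frac{\nu_i\ell_k}{\ell_i-\ell_k},\qquad\bar\nu=\sum_{h\le i<k}\nu_i .$$
*Then*
$$(1-\vartheta_1)m_0\le\Big(\sqrt{\bar\nu}+\frac{m_1}{\sqrt{m_2}}\Big)\|\hat\Delta\|_S,\qquad \|\hat\Delta\|^2\le\frac{m_1}{m_2}\|\hat\Delta\|_S^2 .$$

*Proof.* Multiplying $w_j=b_j(S-\mu_j)^{-1}s$ by $a^\top$ gives the secular equation
$$\sum_i\frac{\nu_i\ell_i}{\ell_i-\mu_j}=\sum_i\nu_i,\qquad\text{so that}\qquad\sum_i\frac{\nu_i}{\ell_i-\mu_j}=0\ \text{ if }\mu_j>0. \tag{A.1}$$
We have $\hat\beta=\|\hat\beta\|^2\big(a-\sum_{j<k}b_jw_j\big)$. Together with (A.1), this gives
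$$\hat\beta_i=s_i\psi(\ell_i),\qquad \psi(t)=\|\hat\beta\|^2\Big(\frac n{\|Y\|^2}+\sum_{j<k}\frac{b_j^2}{\mu_j-t}\Big),\qquad\sum_i\nu_i\psi(\ell_i)=\|\hat\beta\|^2. \tag{A.2}$$
By interlacing, $\psi$ is positive and nondecreasing on $[0,\ell_k]$.

For $j\ge k$ we have $\mu_j<\ell_k$, so (A.1) yields
$$\sum_{i\ge h}\frac{\nu_i\ell_i}{\ell_i-\mu_j}=m_0+\bar\nu-\sum_{i<h}\frac{\nu_i\mu_j}{\ell_i-\mu_j}\ge(1-\vartheta_1)m_0+\bar\nu. \tag{A.3}$$
Averaging with the weights $\pi_j$ turns the left side into $\sum_{i\ge h}s_i\hat\beta_i$. The PCA-OLS part of this sum is $\bar\nu$. Hence
$$\sum_{i\ge h}s_i\hat\beta_i\ \ge\ \sum_{i\ge h}s_i\hat\Delta_i\ \ge\ (1-\vartheta_1)m_0,\qquad\text{and}\qquad\theta\le m_0. \tag{A.4}$$
The last inequality comes from the identity in (A.3) with $h=k$.

Chebyshev's association inequality, with weights $\nu_i\ell_i$ on $i\ge k$, gives
$$\langle\hat\Delta,\Delta\rangle_S=\frac{m_0}{m_1}\sum_{i\ge k}\nu_i\ell_i^2\psi(\ell_i)\ge\frac{m_0m_2}{m_1^2}\,\theta=\frac{\Lambda\theta}{m_0}. \tag{A.5}$$
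By Cauchy–Schwarz, $\theta\le m_1m_2^{-1/2}\|\hat\Delta\|_S$ and $\sum_{h\le i<k}s_i\hat\Delta_i\le\sqrt{\bar\nu}\,\|\hat\Delta\|_S$. With (A.4), this proves the first claim.

The same association inequality, applied to $\psi^2$, gives $\sum_{i\ge k}\ell_i\hat\Delta_i^2\ge(m_2/m_1)\sum_{i\ge k}\hat\Delta_i^2$. For $i<k$ we have $\ell_i\ge m_2/m_1$. This proves the second claim. ∎

*Proof of Theorem 2.* The first entry of the minimum in (4.1) increases with $i$ and the second decreases. So there is $h$ with $\vartheta=\vartheta_1+\vartheta_2$, where $\vartheta_2=\sum_{h\le i<k}\nu_i\ell_i^2/m_2$. Using $m_1/m_0\le m_2/m_1\le\ell_k$, we get
$$\sum_{h\le i<k}\nu_i\ell_i\le\vartheta_2m_1,\qquad\bar\nu\le\vartheta_2\frac{m_1^2}{m_2}\le\vartheta_2m_0,\qquad\|\hat\beta_{\mathrm{PCA},k-1}\|^2\le\frac{\vartheta m_0}{\ell_k}\le\vartheta\|\Delta\|^2. \tag{A.6}$$

*Euclidean norm.* Let $\beta^*=\hat\beta_{\mathrm{PCA},k-1}+\Delta$, which is an orthogonal sum. By (A.2) and Chebyshev's inequality with weights $\nu_i$,
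$$\langle\hat\beta,\beta^*\rangle=\sum_{i<k}\nu_i\psi(\ell_i)+\frac{m_0}{m_1}\sum_{i\ge k}\nu_i\ell_i\psi(\ell_i)\ge\sum_i\nu_i\psi(\ell_i)=\|\hat\beta\|^2 .$$
Therefore
$$\|\hat\Delta-\Delta\|^2\le\|\beta^*\|^2-\|\hat\beta\|^2,\qquad\|\hat\beta\|^2\le\|\beta^*\|^2\le(1+\vartheta)\|\Delta\|^2 . \tag{A.7}$$
By (A.4), (A.6) and Cauchy–Schwarz,
$$\|\hat\beta\|^2\ge\frac{(1-\vartheta_1)^2m_0^2}{(1+\vartheta_2)m_1}\ge(1-2\vartheta)\|\Delta\|^2 .$$
Hence $\|\hat\Delta-\Delta\|^2\le3\vartheta\|\Delta\|^2$.

*Empirical norm.* Since $a^\top\hat\beta=1$, the training error is
$$L:=\frac1n\|Y-X\hat\beta\|^2=\|\hat\beta\|_W^2=\|\hat\beta\|^4\sum_{j\ge k}\mu_jb_j^2 .$$
For $\mu_j>0$, the vectors $q_j=X_\perp w_j/\sqrt{n\mu_j}$ are orthonormal, and $v_i^\top q_j=\sqrt{\mu_j}\,b_j\tilde y_i/(\ell_i-\mu_j)$. Let
$$z=\sum_{i\ge h}\tilde y_i\Big(\ell_i-\frac{m_1}{m_0}\Big)v_i,\qquad\text{so that}\qquad\|z\|^2\le(1+\vartheta)m_2-\frac{m_1^2}{m_0}.$$
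By (A.1),
$$z^\top q_j=\sqrt{\mu_j}\,b_j\Big[\sum_{i\ge h}\frac{\nu_i\ell_i}{\ell_i-\mu_j}+\frac{m_1}{m_0}\sum_{i<h}\frac{\nu_i}{\ell_i-\mu_j}\Big].$$
For $j\ge k$ the bracket is at least $(1-\vartheta)m_0$, by (A.3). Bessel's inequality, (A.7) and $\vartheta\le1/10$ now give
$$L\le\frac{(1+\vartheta)^2}{(1-\vartheta)^2}\big((1+\vartheta)\Lambda-m_0\big)\le(1+7\vartheta)\Lambda-m_0 .$$
Also $L=\|e-X\hat\Delta\|^2/n=m_0-2\theta+\|\hat\Delta\|_S^2$, and $\theta\le m_0$. Thus $\|\hat\Delta\|_S^2\le(1+7\vartheta)\Lambda$.

Let $t=\|\hat\Delta-\Delta\|_S$. Since $\Delta_i=0$ for $i<k$, (A.4) and (A.6) give
$$\theta\ge(1-\vartheta)m_0-\sqrt{\bar\nu}\,t\ge m_0\big(1-\vartheta-t\sqrt{\vartheta/\Lambda}\big).$$
Expanding $t^2$ and using (A.5), we get $t^2\le9\vartheta\Lambda+2t\sqrt{\vartheta\Lambda}$. Hence $t\le(1+\sqrt{10})\sqrt{\vartheta\Lambda}$. ∎

## Appendix B. Proof of Theorem 3

We write $U\lesssim U'$ if, for each $\delta>0$, we have $U\le C_\delta U'$ with probability at least $1-\delta$, once the ratios assumed small are below a threshold depending on $\delta$. For matrices the order is the semidefinite one, and $\asymp$ denotes bounds in both directions. Each proof combines a fixed number of such statements. Markov's inequality gives $U\lesssim\mathbb EU$ for $U\ge0$, and the same holds conditionally.

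Let $E=S-\Sigma$ and $H=\Sigma+\kappa$. Let $\Pi$ project onto the coordinates $j\ge k$, let $\tilde\Pi=I-\sum_{i<k}\tilde u_i\tilde u_i^\top$, and let $\tilde\Pi_t$ be the spectral projector of $S$ on $[0,t]$. A superscript $\perp$ denotes the complementary projector. We use four standard tools.

**Theorem 4 in [17]** (upper bound). *The sample covariance $\hat A$ of $n$ independent $\mathcal N(0,A)$ vectors satisfies*
$$\mathbb E\|\hat A-A\|\le C\max\Big\{\sqrt{\|A\|\operatorname{tr}(A)/n},\ \operatorname{tr}(A)/n\Big\}$$
*for an absolute constant $C$.*

Apply this to $(\Sigma+t)^{-1/2}x$, and put $\zeta=k/n+\rho/t$. With the min-max principle, we obtain
$$\eta(t):=\|(\Sigma+t)^{-1/2}E(\Sigma+t)^{-1/2}\|\lesssim\sqrt\zeta+\zeta,\qquad|\ell_i-\lambda_i|\le\eta(t)(\lambda_i+t). \tag{B.1}$$
If $k/n$ is small and $C_0$ is a large constant, then $\eta(C_0\rho)\le1/2$ with the required probability. Consequently
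$$S+t\asymp\Sigma+t\ \text{ simultaneously for all }t\ge\rho,\qquad\ell_k\lesssim\kappa. \tag{B.2}$$

Second, for deterministic $z$ and $J\succeq0$, the Gaussian fourth-moment formula gives
$$\mathbb E\|Ez\|_J^2=\frac1n\big(\operatorname{tr}(J\Sigma)\|z\|_\Sigma^2+\|\Sigma z\|_J^2\big)\le\frac2n\operatorname{tr}(J\Sigma)\|z\|_\Sigma^2. \tag{B.3}$$

Third, let $A,B\succeq0$. Let $\Pi_A$ and $\Pi_B$ project onto invariant subspaces on which $A\preceq t$ and $B\succeq t'$ respectively, where $t<t'$. The usual series for Sylvester's equation telescopes to
$$\Pi_A\Pi_B=\sum_{r\ge0}A^r\,\Pi_A(B-A)\Pi_B\,B^{-r-1}. \tag{B.4}$$

Fourth, every Gaussian vector $g$, centered or not, satisfies
$$\mathbb E\|g\|^2\lesssim\|g\|^2. \tag{B.5}$$
To see this, diagonalize the covariance. A coordinate with mean $m$ and variance $v$ contributes to $\mathbb Ee^{-u\|g\|^2}$ the factor
$$(1+2uv)^{-1/2}e^{-um^2/(1+2uv)}\le\big(1+2u(v+m^2)\big)^{-1/2}.$$
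So $\mathbb Ee^{-u\|g\|^2}\le(1+2u\,\mathbb E\|g\|^2)^{-1/2}$. Markov's inequality then gives $\mathbb P(\|g\|^2\le t\,\mathbb E\|g\|^2)\le2\sqrt t$.

Write $\tilde y_i=f_i+\sigma g_i/\sqrt n$, where $f_i=v_i^\top X\beta/\sqrt n$. Given $X$, the $g_i$ are independent standard normals.

**Lemma 10.** *Suppose that $k/n$ is small, and put $\mathcal B'=\mathcal B+\sigma^2k/n$. Then*
$$\sum_{i\ge k}f_i^2\lesssim\mathcal B,\qquad\sum_{i<k}\nu_i\min\{1,\kappa/\ell_i\}\lesssim\mathcal B',\qquad(\sqrt{m_0}-\sigma)^2\lesssim\mathcal B'. \tag{B.6}$$
*For any deterministic decomposition $\beta=\beta'+\beta''$,*
$$\|\hat\beta_{\mathrm{PCA},k-1}-\beta\|_\Sigma^2\lesssim\kappa\|\tilde\Pi\beta'\|^2+\Big(1+\frac\rho{\ell_k}\Big)\Big(\|\beta''\|_\Sigma^2+\frac{\sigma^2k}n\Big). \tag{B.7}$$

*Proof.* For any decomposition,
$$\sum_if_i^2\min\{1,\kappa/\ell_i\}\le2\kappa\|\beta'\|^2+2\|\beta''\|_S^2 .$$
If $\beta'$ is the part of $\beta$ on $\{j:\lambda_j>\kappa\}$, the right side has mean $2\mathcal B$. Now (B.6) follows from $\ell_k\lesssim\kappa$ and the first two moments of the chi-squared law.

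For (B.7), write
$$\hat\beta_{\mathrm{PCA},k-1}-\beta=-\tilde\Pi\beta'-\beta''+\Big[\tilde\Pi^\perp\beta''+\sum_{i<k}\frac{\sigma g_i}{\sqrt{n\ell_i}}\tilde u_i\Big].$$
Apply $\Sigma\lesssim S+\rho$ to the first and last terms. On the range of $\tilde\Pi$ we have $S+\rho\lesssim\kappa$, and on its complement $S+\rho\preceq(1+\rho/\ell_k)S$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.* Since $n\rho/\lambda_k\le R_k\le cn$, we have
$$\rho\le c\lambda_k,\qquad\operatorname{tr}(H^{-1}\Sigma)\le k+R_k,\qquad\mathcal E_k\le3c\sigma^2 .$$
By (B.1) we may assume $|\ell_k/\lambda_k-1|\le1/10$. Let $t=3\lambda_k/2$, and let $h\le k$ be the first index with $\ell_h\le t$.

Let $\beta'$ be the part of $\beta$ on $\{j:\lambda_j>2\lambda_k\}$, so that $\|\beta''\|_\Sigma^2\le\mathcal E_k$. By (B.2), $\|\tilde\Pi_tH^{1/2}\|^2\lesssim\lambda_k$. Then (B.4) and (B.3) give
$$\|\tilde\Pi_t\beta'\|\lesssim\sqrt{\lambda_k}\sum_{r\ge0}t^r\|E\Sigma^{-r-1}\beta'\|_{H^{-1}}\lesssim\sqrt{\frac{k+R_k}n}\,\|\beta'\|,$$
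where Markov's inequality is applied once, to the whole series. Since $\lambda_k\|\beta'\|^2\le\mathcal B\le\sigma^2$, we obtain $\lambda_k\|\tilde\Pi_t\beta'\|^2\lesssim\mathcal E_k$. With (B.7), this proves the bound for PCA-OLS. It also gives
$$\sum_{i\ge h}f_i^2\le2t\|\tilde\Pi_t\beta'\|^2+2\|\beta''\|_S^2\lesssim\mathcal E_k,\qquad\text{and hence}\qquad\bar\nu\lesssim\mathcal E_k. \tag{B.8}$$
By (B.6), for small $c$ we may assume $m_0\ge\sigma^2/2$ and $\vartheta_1\le1/2$.

We next estimate $m_1$ and $m_2$. Ky Fan's inequality gives $\sum_{i\ge k}\ell_i\le\operatorname{tr}(\Pi S)\lesssim n\rho$. Let $F=\sum_{j\ge k}\lambda_j^2=n^2\rho^2/R_k$. By (B.1), $\ell_i\ge\lambda_i/4$ whenever $\lambda_i\ge2C_0\rho$. The other indices contribute to $F$ at most
$$2C_0n\rho^2=2C_0FR_k/n\le F/2 .$$
Thus $\sum_{i\ge k}\ell_i^2\ge F/32$, and
$$\bar m_2:=\mathbb E[m_2\mid X]=\sum_{i\ge k}\ell_i^2\Big(f_i^2+\frac{\sigma^2}n\Big)\gtrsim\frac{\sigma^2F}n\ge\frac{\sigma^4\rho^2}{\mathcal E_k}.$$
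By Cauchy–Schwarz and (B.8),
$$m_1\lesssim\mathbb E[m_1\mid X]\lesssim\sqrt{\bar m_2\mathcal E_k}+\sigma^2\rho\lesssim\sqrt{\bar m_2\mathcal E_k}.$$
By (B.5), applied conditionally on $X$, we have $\bar m_2\lesssim m_2$. Therefore
$$m_1^2/m_2\lesssim\mathcal E_k,\qquad\rho\,m_1/m_2\lesssim\mathcal E_k/\sigma^2 .$$

Lemma 9 now yields
$$\|\hat\Delta\|_S^2\gtrsim\frac{\sigma^4}{\mathcal E_k},\qquad\rho\|\hat\Delta\|^2\lesssim\frac{\mathcal E_k}{\sigma^2}\|\hat\Delta\|_S^2 .$$
By (B.2), $\|\hat\Delta\|_S^2\lesssim\|\hat\Delta\|_\Sigma^2+\rho\|\hat\Delta\|^2$. For small $c$ the last term is absorbed on the left, so $\|\hat\Delta\|_\Sigma^2\gtrsim\sigma^4/\mathcal E_k$. The squared error of PCA-OLS is $\lesssim\mathcal E_k\le9c^2\sigma^4/\mathcal E_k$, and the triangle inequality completes the proof. ∎

## Appendix C. Proof of Theorem 4

We keep the notation of Appendix B. Constants may now depend on the sequence of models, but not on $\omega$. Put
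$$\gamma=\rho+\frac{M_2}{M_1}\in[\rho,\kappa],\qquad K=\Sigma+\gamma,\qquad\tilde K=S+\gamma,\qquad\Theta=\gamma M_1=M_2+\rho M_1 .$$
Then $K\asymp\tilde K$. Since $M_1\ge\sigma^2\rho$, we also have $\Theta\ge\sigma^2\rho^2$.

Write $s=S\beta+\xi$, where $\xi=X^\top(Y-X\beta)/n$, and let $s^\circ=\Pi(\Sigma\beta+\xi)$. By passing to subsequences, it suffices to treat Case I, $\lambda_k=O(\rho)$, and Case II, $\rho=o(\lambda_k)$.

**Step 1: The gradient.** We show that
$$\|\tilde\Pi s-s^\circ\|_K^2=o_P(\Theta). \tag{C.1}$$
Given $X$, we have $\xi\sim\mathcal N(0,\sigma^2S/n)$. Since $\tilde\Pi-\Pi=\Pi^\perp\tilde\Pi-\Pi\tilde\Pi^\perp$,
$$\|(\tilde\Pi-\Pi)\xi\|_K^2\lesssim\frac{\sigma^2\kappa}n\big(\|A_1\|_F^2+\|A_2\|_F^2\big),\qquad A_1=\Pi^\perp H^{1/2}\tilde\Pi,\quad A_2=\tilde\Pi^\perp S^{1/2}\Pi. \tag{C.2}$$
Both matrices have rank less than $k$. By (B.2), their squared operator norms are $\lesssim\kappa$.

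*Case I.* The right side of (C.2) is $\lesssim\kappa^2\sigma^2k/n$. By (B.6), $\|\tilde\Pi S\beta\|_K^2+\|\Pi\Sigma\beta\|_K^2\lesssim\kappa^2\mathcal B$. Both bounds are $o(\sigma^2\rho^2)$, which proves (C.1).

*Case II.* Now $\kappa\sim\lambda_k$ and $\eta(\kappa)=o_P(1)$. Fix $\omega\in(0,1)$, let $t=(1+\omega/2)\lambda_k$, and let $h$ be the first index with $\ell_h\le t$. By (B.1), with probability tending to one,
$$|\ell_k/\lambda_k-1|\le\omega/4,\qquad 0\le k-h\le d_\omega .$$
Call a quantity *negligible* if it is $\lesssim\lambda_k^2\Omega(\omega)+o_P(\Theta)$, where the last term may depend on $\omega$. By (4.2), a quantity that does not depend on $\omega$ and is negligible for every $\omega$ is $o_P(\Theta)$.

Let $\Pi_+$ project onto $\{j:\lambda_j>(1+\omega)\lambda_k\}$. Insert $H^{1/2}H^{-1/2}$ on both sides of $E$ in (B.4), and use (B.2). This gives
$$\|\tilde\Pi\Pi_+H^{1/2}\|+\|\Pi\tilde\Pi_t^\perp S^{1/2}\|\lesssim\omega^{-1}\eta(\kappa)\sqrt\kappa=o_P(\sqrt\kappa).$$
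The remaining parts of $A_1$ and $A_2$ have rank at most $d_\omega$. Hence
$$\|A_1\|_F^2+\|A_2\|_F^2\lesssim\kappa d_\omega+o_P(\kappa k).$$
By the first condition in (4.2), the noise term (C.2) is negligible.

For the signal, split $\beta=\beta_++\beta_0+\beta_-$ according as $\lambda_j$ lies above, inside or below $[(1-\omega)\lambda_k,(1+\omega)\lambda_k]$. Let $J=K\Pi+\kappa^2K^{-1}\Pi^\perp$. Simultaneously for all $z$,
$$\|\tilde\Pi_tz\|_{\tilde K}\le\|\Pi z\|_{\tilde K}+(t+\gamma)\|\Pi^\perp z\|_{\tilde K^{-1}}\lesssim\|z\|_J .$$
Moreover,
$$\frac{\sigma^2}n\operatorname{tr}(J\Sigma)\le M_2+\gamma M_1+\frac{\sigma^2k\kappa^2}n=O(\Theta).$$
Equations (B.3) and (B.4) therefore give
$$\begin{aligned}
\|\tilde\Pi_tS\beta_+\|_{\tilde K}&\lesssim\sum_{r\ge0}t^{r+1}\|E\Sigma^{-r-1}\beta_+\|_J\lesssim\omega^{-1}\sqrt{\Theta\mathcal B}/\sigma,\\
\|\tilde\Pi_tE\beta_-\|_{\tilde K}&\lesssim\|E\beta_-\|_J\lesssim\sqrt{\Theta\mathcal B}/\sigma,\\
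\|\tilde\Pi^\perp\Sigma\beta_-\|_{\tilde K}&\lesssim\sum_{r\ge0}\big((1-\omega/4)\lambda_k\big)^{-r}\|E\Sigma^{r+1}\beta_-\|_{H^{-1}}\lesssim\omega^{-1}\sqrt{(k/n+\rho/\kappa)M_2}.
\end{aligned}$$
The last line uses the transpose of (B.4), the bound $\|S^{-1}\tilde\Pi^\perp z\|_{\tilde K}\lesssim\|z\|_{H^{-1}}$, and $\|\Sigma\beta_-\|_\Sigma^2\le M_2$. All three right sides are $o(\sqrt\Theta)$. In addition,
$$\|\tilde\Pi_tS\beta_0\|_{\tilde K}^2+\|\Pi\Sigma\beta_0\|_K^2\lesssim\kappa^2\|\beta_0\|_\Sigma^2\lesssim\lambda_k^2\Omega(\omega).$$

Put $z=\tilde\Pi_t(S\beta_++S\beta_0+E\beta_-)$. Then
$$\tilde\Pi S\beta-\Pi\Sigma\beta=\tilde\Pi z-\tilde\Pi^\perp\Sigma\beta_--\Pi\Sigma\beta_0,\qquad(\tilde\Pi_t-\tilde\Pi)S\beta=(\tilde\Pi_t-\tilde\Pi)(z+\tilde\Pi^\perp\Sigma\beta_-).$$
Spectral projectors of $S$ contract the $\tilde K$-norm, so both vectors have negligible squared $\tilde K$-norm. The first identity completes the proof of (C.1).

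The noise $(\tilde\Pi_t-\tilde\Pi)\xi$ has conditional mean squared $S$-norm at most $t^2\sigma^2d_\omega/n$. The second identity therefore shows that
$$\sum_{h\le i<k}\nu_i\ell_i^2=\|(\tilde\Pi_t-\tilde\Pi)s\|_S^2\quad\text{is negligible.} \tag{C.3}$$

**Step 2: The moments.** Given the noise vector $Y-X\beta$, the vector $s^\circ$ is Gaussian with mean $\Pi\Sigma\beta$ and covariance $(1+o_P(1))\sigma^2\Pi\Sigma/n$. Every Gaussian vector $g$ satisfies $\operatorname{Var}\|g\|^2\le4\|\operatorname{Cov}g\|\,\mathbb E\|g\|^2$.

Since $d_\omega\ge1$, condition (4.2) gives $\sigma^2\lambda_k^2/n=o(M_2)$. Since $M_2\le\lambda_kM_1$, it also gives $\sigma^2\lambda_k/n=o(M_1)$. Hence $\|s^\circ\|^2/M_1$ and $\|s^\circ\|_\Sigma^2/M_2$ tend to one in probability. By (B.6) and (C.1),
$$\frac{m_0}{\sigma^2}=1+o_P(1),\qquad\frac{m_1}{M_1}=\frac{\|\tilde\Pi s\|^2}{M_1}=1+o_P(1),\qquad\|\tilde\Pi s\|_\Sigma^2=M_2+o_P(\Theta). \tag{C.4}$$
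In particular,
$$\ell_k\ge m_2/m_1\ge m_1/m_0\ge(1-o_P(1))\rho .$$
By (B.2), $m_2+\rho m_1=\|\tilde\Pi s\|_{S+\rho}^2\asymp\Theta$, and so $m_2\asymp\Theta$. Taking $\beta'$ in (B.7) to be the part of $\beta$ on $\{j:\lambda_j>\kappa\}$, we get
$$\|\hat\beta_{\mathrm{PCA},k-1}-\beta\|_\Sigma^2\lesssim\mathcal B'=o(\sigma^2). \tag{C.5}$$
This proves the claim about PCA-OLS.

**Step 3: $\vartheta=o_P(1)$.** In Case I, $m_2\gtrsim\sigma^2\kappa^2$. Use the first entry of the minimum in (4.1) when $\ell_i>2\ell_k$, and the second otherwise. Either way it is $\lesssim\sigma^{-2}\min\{1,\kappa/\ell_i\}$. So $\vartheta\lesssim\mathcal B'/\sigma^2$ by (B.6).

In Case II, use the first entry for $i<h$. These indices contribute $\lesssim\omega^{-1}\mathcal B'/\sigma^2$. By (C.3), the others contribute $\lesssim\lambda_k^2\Omega(\omega)/\Theta+o_P(1)$. Let $n\to\infty$ and then $\omega\to0$.

**Step 4: The risk.** Let $\mathcal L=\sigma^2+\sigma^4M_2/M_1^2$. Since $M_1\ge\sigma^2\rho$, we have $\sigma^4\Theta/M_1^2\le\mathcal L$. As $\Delta=(m_0/m_1)\tilde\Pi s$, equation (C.4) gives
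$$\|\Delta\|_\Sigma^2=\sigma^4M_2/M_1^2+o_P(\mathcal L).$$
By (B.2) and Theorem 2,
$$\|\hat\Delta-\Delta\|_\Sigma^2\lesssim\|\hat\Delta-\Delta\|_{S+\rho}^2\le25\,\vartheta\,\frac{m_0^2}{m_1^2}(m_2+\rho m_1)=o_P(\mathcal L).$$
With (C.5), this yields $\mathcal R(\hat\beta_{\mathrm{gen},k})=\mathcal L+o_P(\mathcal L)$. ∎

## Appendix D. Proof of Theorem 5

Rescale so that $\operatorname{Var}(y)=1$. Constants may depend on $\delta$ and $\sigma_0$. The claim is trivial unless $nV\ge c^{-1}\log n$, so we assume this. In particular, $n$ is large when $c$ is small.

Write $\hat\beta_k=\hat\beta_{\mathrm{gen},k}$ and $\mathcal X_k=\|\hat\beta_k-\beta\|_\Sigma^2$. It suffices to show that $\min_k\mathcal X_k\gtrsim V$. Set $\lambda_j=0$ for $j>p$, and let $\rho_*=n^{-1}\sum_{j\ge4n}\lambda_j$.

Given $y$, the vector $x$ has mean $y\Sigma\beta$ and covariance $\Gamma=\Sigma-\Sigma\beta\beta^\top\Sigma$, which satisfies $\sigma^2\Sigma\preceq\Gamma\preceq\Sigma$. So, given $Y$, we have $a=\Sigma\beta+\xi$, where $\xi\sim\mathcal N(0,\Gamma/\|Y\|^2)$ is independent of $W$. Also $\|Y\|^2\asymp n$.

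**Step 1: An accurate estimator has large norm.** Split $\xi=\xi'+\xi''$ into its coordinates $j<4n$ and $j\ge4n$. Markov's inequality gives
$$|\beta^\top\xi'|\lesssim n^{-1/2},\qquad\|\xi'\|_{\Sigma^{-1}}\lesssim1,\qquad\|\xi''\|^2\lesssim\rho_* .$$
We have $a^\top\hat\beta_k=1$ and $\|\beta\|_\Sigma^2=1-\sigma^2$. Hence, simultaneously for all $k$,
$$\sigma^2=(\Sigma\beta+\xi')^\top(\hat\beta_k-\beta)+\beta^\top\xi'+\hat\beta_k^\top\xi''\lesssim\sqrt{\mathcal X_k}+n^{-1/2}+\sqrt{\rho_*}\,\|\hat\beta_k\| .$$
So each $k$ satisfies $\mathcal X_k\gtrsim1\ge V$ or
$$\rho_*\|\hat\beta_k\|^2\gtrsim1. \tag{D.1}$$
If $\rho_*=0$ we are done. From now on, assume $p\ge4n$.

**Step 2: The discarded subspace retains variance.** Write $X=[X_1,X_2]$, where $X_1$ has $2n$ columns. Cutting $X_2$ into blocks of $2n$ columns gives
$$X_2X_2^\top\succeq\sum_{r\ge2}\lambda_{2nr}Z_rZ_r^\top,$$
where the $Z_r$ are $n\times2n$ standard Gaussian matrices. For such a matrix, each of the bounds $s_{\min}\ge\sqrt{2n}-\sqrt n-t$ and $s_{\max}\le\sqrt{2n}+\sqrt n+t$ fails with probability at most $e^{-t^2/2}$ [18, Theorem II.13].

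Each block thus has $Z_rZ_r^\top\succeq n/25$, except with probability $e^{-n/50}$. By Markov's inequality, the exceptional blocks carry at most half of the total weight $\sum_{r\ge2}\lambda_{2nr}\ge\rho_*/2$, except with probability $2e^{-n/50}$. Hence $X_2X_2^\top\succeq n\rho_*/100$. The bound on $s_{\max}$ gives $\|X_1u\|^2\lesssim n\|u\|_\Sigma^2$ for all $u\in\mathbb R^{2n}$.

Let $u$ be supported on the first $j\le2n$ coordinates. Then $z=(u,-X_2^\dagger X_1u)$ lies in $\ker X$, and therefore in the range of every $\Phi_k$. It satisfies
$$\|z\|^2\lesssim(\lambda_j^{-1}+\rho_*^{-1})\|z\|_\Sigma^2 .$$
By the min-max principle, the $j$-th eigenvalue of $\Phi_k\Sigma\Phi_k$ is $\gtrsim\min\{\lambda_j,\rho_*\}$. For $j>2n$, Cauchy interlacing shows that it is at least $\lambda_{j+k-1}\ge\lambda_{2j}$. The matrix $G_k=\Sigma^{1/2}\Phi_k\Sigma^{1/2}$ has the same eigenvalues. So, with the required probability and for some constant $c_1>0$,
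$$\lambda_j(G_k)\ge c_1\min\{\lambda_{2j},\rho_*\}\quad\text{for all }j\le p\text{ and }k\le n. \tag{D.2}$$
This event depends only on $W$.

**Step 3: The noise in $a$.** Let $D$ be the projector orthogonal to $\Sigma^{1/2}\beta$. By Proposition 1,
$$\mathcal X_k\ge\|D\Sigma^{1/2}\hat\beta_k\|^2=\|\hat\beta_k\|^4\,\|DG_k\Sigma^{-1/2}a\|^2 .$$
Condition on $(Y,W)$, with (D.2) in force. The vector $DG_k\Sigma^{-1/2}a$ is Gaussian, with covariance at least $\sigma^2DG_k^2D/\|Y\|^2$. Compression by $D$ shifts eigenvalue indices by at most one, and a noncentral chi-squared variable dominates a central one. The squared norm of this vector therefore stochastically dominates
$$\frac{\sigma^2c_1^2\rho_*^2}{\|Y\|^2}\sum_{j\ge1}t_jg_j^2,\qquad t_j=\min\{1,\lambda_{2j+2}/\rho_*\}^2,$$
where the $g_j$ are independent standard normals.

Let $U=\sum_j\min\{1,\lambda_j/\rho_*\}^2$, so that $U\le3+2\sum_jt_j$. Let $j_*$ be the first index with $\lambda_{j_*}\le\rho_*$. If $j_*>4n$, then $U\ge4n$. Otherwise $\sum_{j\ge j_*}\lambda_j\ge n\rho_*$, and so $U\ge j_*-1+n^2/R_{j_*}$. In both cases $U\ge nV$, and hence $\sum_jt_j\ge nV/4$.

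For weights $t_j\in[0,1]$, the lower-tail inequality of Laurent and Massart [19, Lemma 1] gives
$$\mathbb P\Big(\sum_jt_jg_j^2\le\tfrac12\sum_jt_j\Big)\le\exp\Big(-\tfrac1{16}\sum_jt_j\Big).$$
A union bound over $k$ costs at most $ne^{-nV/64}\le n^{1-1/(64c)}$, which is as small as required. Thus $\|DG_k\Sigma^{-1/2}a\|^2\gtrsim\rho_*^2V$ for all $k$. Every $k$ satisfying (D.1) therefore has $\mathcal X_k\gtrsim V$. ∎

## Appendix E. Proofs of the corollaries and of Proposition 8

*Proof of Corollary 6.* Since $\kappa\to0$, dominated convergence gives $\mathcal B\to0$. Comparing sums with integrals, for $r=1,2$,
$$M_r\sim k^{-r\alpha}\Big(\frac{k^{1-\tau}}{r\alpha+\tau-1}+\frac{\sigma^2k/n}{r\alpha-1}\Big).$$
For $\omega\le1/2$ we have $\Omega(\omega)=O\big((\omega+1/k)(k^{1-\tau}+k/n)\big)$. So (4.2) holds and Theorem 4 applies. The term $\sigma^2$ is of lower order, because $M_2/M_1^2\to\infty$. ∎

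*Proof of Corollary 7.* We have $\mathcal B\le(1+p/n)\|\beta\|_\Sigma^2/\lambda_d=o(\sigma^2)$ and $M_1=M_2=\sigma^2(p-k+1)/n$. For large $n$, $\Omega(\omega)\le\sigma^2k/n=o(M_2)$. Apply Theorem 4. ∎

*Proof of Proposition 8.* Appending $(x_0,0)$ leaves $a$ unchanged. Up to a scalar factor, it replaces $W$ by $W'=W+x_0x_0^\top/n$.

Let $\mathcal V$ be the range of $\Phi_{k-1}$. It is invariant under $W$ and has dimension $p-k+2\ge2$. Put $t=\ell_{k-1}$, so that $0\prec t-W\preceq t$ on $\mathcal V$. For a unit vector $u\in\mathcal V$, choose
$$x_0=\frac{\sqrt n\,(t-W)u}{\sqrt{u^\top(t-W)u}}\in\mathcal V .$$
Then $\|x_0\|^2\le nt$ and $W'u=tu$. By interlacing, the other eigenvalues of $W'$ on $\mathcal V$ are at most $\mu_{k-1}<t$. The eigenpairs $(\mu_j,w_j)$ with $j\le k-2$ are unchanged.

The leading $(k-1)$-dimensional eigenspace of $W'$ is therefore spanned by $w_1,\dots,w_{k-2},u$, and its eigenvalues are strictly larger than the rest. If $u$ is not parallel to $\Phi_{k-1}a$, the first part of the proof of Proposition 1 applies. The poisoned estimator then has norm
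$$\|\Phi_{k-1}a-(u^\top a)u\|^{-1}.$$
This tends to infinity as $u\to\Phi_{k-1}a/\|\Phi_{k-1}a\|$. Since $\Sigma\succ0$, so does the risk. ∎
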